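\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\alg}{\textsc{Trace}}
\newcommand{\tonic}{\textsc{Tonic}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Near-Optimal Triangle Counting in Graph Streams Using Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a one-pass algorithm that counts triangles in an insertion-only graph stream and makes near-optimal use of a predictor for the heaviness of edges. Like the algorithm \tonic\ of Boldrin and Vandin, it never exceeds a given memory budget, uses the predictor only to compare edges, and is unbiased at all times. We bound its variance for every stream and every predictor.

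Consider a graph with $m$ edges, $T$ triangles, and at most $\Delta_V$ triangles per node. If the predictor orders the edges correctly up to a constant factor, then memory $\tO(m\sqrt{\Delta_V}/T)$ gives any constant relative error, and we prove a matching lower bound. If the predictor only labels edges as heavy or light, memory $\tO(\min\{m/\sqrt T,\,m^{3/2}/T\})$ suffices. This improves the bound $\tO(m/\sqrt T+\sqrt m)$ of Chen et al.\ and meets their lower bound for all $T$. With an arbitrary predictor, the same algorithm attains the optimal prediction-free bound, without being told any statistic of the graph.
\end{abstract}

\section{Introduction}
Triangle counts are a basic statistic of networks, and on large inputs they are usually estimated from a small sample of a stream of edges. A main source of error is the presence of \emph{heavy} edges, which lie in many triangles. A one-pass algorithm cannot recognize such an edge on arrival, but a predictor trained on similar data often can.

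Chen et al.~\cite{chen} introduced heaviness predictors for this problem. Boldrin and Vandin~\cite{tonic} then designed \tonic, which has a fixed memory budget, needs only the \emph{order} that the predictor induces on edges, and returns unbiased estimates throughout the stream. They also proved that a simplified version of \tonic\ has no larger variance than a simplified version of waiting room sampling (WRS)~\cite{wrs}, provided that the predicted heavy edges carry enough triangles. This does not determine how accurate such an algorithm can be. In fact, even with exact predictions, \tonic\ needs memory $\Omega(\sqrt m)$ on some streams for which polylogarithmic memory is enough (Proposition~\ref{prop:sep}).

\textit{Contributions.} We introduce \alg\ (\emph{TR}i\emph{A}ngle counting with \emph{C}ascad\emph{E}s).
\begin{itemize}
\item \alg\ has fixed memory, accesses the predictor by comparisons, and gives unbiased global and local estimates at all times. Our main result, Theorem~\ref{thm:main}, bounds the variance of its global estimate. The theorem concerns the actual fixed-memory algorithm and assumes nothing about the predictor.
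\item The theorem yields all the bounds in Table~\ref{tab:results} for one algorithm, with no tuning. The first row closes the gap left in~\cite{chen}. The third is a guarantee for the degree-based predictor that was studied experimentally in~\cite{tonic}.
\item We show that the first two rows are optimal up to polylogarithmic factors. For the second row and $T\le m$, the dependence on the relative error is optimal as well.
\end{itemize}
Our results are for insertion-only streams. They are asymptotic, and we make no claim about empirical performance.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Predictor & Earlier one-pass guarantee & \alg\\
\midrule
heavy/light labels & $m/\sqrt T+\sqrt m$ \cite{chen} & $\min\{m/\sqrt T,\ m^{3/2}/T\}$\\
approximately correct order & conditional comparison with WRS \cite{tonic} & $m\sqrt{\Delta_V}/T$\\
minimum degree & experimental \cite{tonic} & $m(\alpha+\sqrt{\Delta_V})/T$\\
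arbitrary & $m(\Delta_E+\sqrt{\Delta_V})/T$, given $T,\Delta_E,\Delta_V$ \cite{jk} & $m(\Delta_E+\sqrt{\Delta_V})/T$\\
\bottomrule
\end{tabular}
\caption{Memory sufficient for constant relative error, up to polylogarithmic factors. Here $\Delta_E$ and $\Delta_V$ are the largest numbers of triangles on an edge and on a node, and $\alpha$ is the arboricity.}
\label{tab:results}
\end{table}

\section{Related Works}
Fixed-memory triangle estimators have been built from reservoir sampling~\cite{triest}, waiting rooms~\cite{wrs}, and priority sampling~\cite{gps}. On the theoretical side, Kallaugher and Price~\cite{kp} combined node sampling with edge sampling. Jayaram and Kallaugher~\cite{jk} used this combination to obtain space $\tO(\varepsilon^{-2}m(\Delta_E+\sqrt{\Delta_V})/T)$ for relative error $\varepsilon$, which is optimal for constant $\varepsilon$~\cite{bov,kp}. Their sampling rates are computed from bounds on $T$, $\Delta_E$ and $\Delta_V$. With several passes, space $\tO(m^{3/2}/T)$~\cite{mvv,bc} and $\tO(m\alpha/T)$~\cite{bs} suffice for constant $\varepsilon$, and Etgar et al.~\cite{etgar} recently gave multi-pass algorithms that need no estimate of $T$.

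The closest works are~\cite{chen} and~\cite{tonic}. For constant $\varepsilon$, Chen et al.\ prove an upper bound of $\tO(m/\sqrt T+\sqrt m)$ and a lower bound of $\Omega(\min\{m/\sqrt T,m^{3/2}/T\})$. These agree only for $T$ up to about $m$. For example, at $T=m^{5/4}$ their upper bound and the prediction-free bound $\tO(m^3/T^2)$ of~\cite{manjunath} are both $\tO(m^{1/2})$, while ours is $\tO(m^{1/4})$. Both~\cite{chen} and~\cite{tonic} store the predicted heavy edges and sample the light ones at a common rate. \alg\ differs in two ways: its sampling rate decreases gradually along the predicted order, and it also samples nodes, at all rates at once.

Several of our tools are borrowed. Cascades are a variant of the compactors in the relative-error quantile sketch of Cormode et al.~\cite{req}. The signed sum that combines the levels is the recursive sketch of Braverman and Ostrovsky~\cite{bo}. Record lists are Cohen's least-element lists~\cite{cohen}, and per-node counts are kept in Misra--Gries summaries~\cite{mg}. Sampling guided by predicted weights appears in~\cite{cgp}. The steps specific to this work are the minimum of two independent estimates at each node, the rule that stops a triangle at a random level, and their analysis. Our lower bound uses a hidden-matching gadget in the style of~\cite{kp} and a reconstruction argument in the style of~\cite{dn}. Sawettamalya and Yu~\cite{sy} obtain an $\varepsilon^{-2}$ factor in a different, prediction-free lower bound for triangle counting.

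\section{Preliminaries}
The edges of a simple undirected graph arrive in arbitrary order. Nodes have identifiers in $V=\mathbb F_2^L$, where $L\ge1$ and $n=2^L$. Memory is measured in words of $O(\log n)$ bits, and $\tO$ hides powers of $\log n$. The stream and the predictor are fixed independently of the algorithm's random choices. As in~\cite{chen,tonic}, the predictor is not charged to the memory budget.

We fix an arbitrary time, unknown to the algorithm. All graph quantities refer to the graph $G=(V,E)$ seen up to that time. It has $m$ edges and $T$ triangles. An edge $e$ lies in $\Delta(e)$ triangles and a node $v$ in $T_v$ triangles, so $\Delta_E=\max_e\Delta(e)$ and $\Delta_V=\max_vT_v$. We have
\begin{equation}\label{eq:feasible}
\Delta_V\le\min\{m,T\},\qquad T\le m\sqrt{\Delta_V}.
\end{equation}
Indeed, a triangle at $v$ is determined by its opposite edge, and $3T=\sum_vT_v\le\sqrt{\Delta_V}\sum_v\deg(v)$.

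For a triangle $\tau$, let $e^1_\tau$ and $e^2_\tau$ be its first and second edge in the stream. Their common node $v_\tau$ is the \emph{center} of $\tau$, and the third edge \emph{closes} $\tau$. Let $x(e)\le\Delta(e)$ count the triangles whose first or second edge is $e$. Let $x_v\le T_v$ count those with center $v$. Thus $\sum_ex(e)=2T$ and $\sum_vx_v=T$.

\subsection{Predictor}
The predictor assigns a value to each edge. Breaking ties by identifiers gives a total order $\succ$, in which higher means predicted heavier. The \emph{rank} of $e$ is $r(e)=|\{f\in E:f\succeq e\}|$. Our bound depends on the predictor through
\[
Q=\sum_{e\in E}r(e)\,x(e)^2,\qquad A_v=\sum_{\tau:\,v_\tau=v}r(e^1_\tau)\,r(e^2_\tau).
\]
The quantity $Q$ is large when heavy edges are placed far down the order. We will apply the bound to two error models, each with a parameter $c\ge1$.
\begin{itemize}
\item A \emph{$(\rho,c)$-threshold predictor} labels edges heavy or light and places the heavy ones first. Edges labeled heavy have $\Delta(e)\ge\rho/c$, and edges labeled light have $\Delta(e)<c\rho$. This is the model of~\cite{tonic}, and $c=1$ gives the perfect oracle of~\cite{chen}.
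\item A predictor is \emph{$c$-accurate} if $e\succ f$ implies $\Delta(f)\le c\max\{\Delta(e),1\}$.
\end{itemize}

An edge $\{u,v\}$ gives two \emph{arcs}, one with \emph{tail} $u$ and one with tail $v$. Arcs inherit the order of their edges, with ties broken by tail. We write $a^i_\tau$ for the arc of $e^i_\tau$ with tail $v_\tau$.

\subsection{Cascades}
A \emph{cascade} with integer parameter $\kappa\ge1$ samples from a stream of ordered items, using buffers $B_0,B_1,\dots$. A new item enters $B_0$. Whenever some $B_i$ holds $\kappa+2$ items, its two lowest items are removed. One of them, chosen by a fair coin, enters $B_{i+1}$, and the other is discarded. An item in $B_i$ has \emph{weight} $2^i$, and a discarded item has weight $0$. Lemma~\ref{lem:cascade} shows that the weight of the $R$-th highest item has mean $1$ and variance at most $R/\kappa$.

\subsection{Record Lists}
Give each arriving item an independent random key of $20L$ bits. An item is a \emph{record} if its key is smaller than the keys of all higher items received so far. A \emph{record list} stores the current records. It can be updated from its own contents: a new item is added if its key is smaller than those of all higher records, and lower records whose keys are not smaller than the new key are then deleted.

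The \emph{witness} of a received item $a$ is the lowest record $b\succeq a$. With distinct keys, this is the item of smallest key among all received items $b\succeq a$. If the list ever needs more than $20L$ entries, it is abandoned and marked as \emph{overflowed}.

\subsection{Misra--Gries Summaries}
A \emph{summary} $M$ approximates a vector $X$, indexed by nodes, that receives nonnegative increments. An increment to $X_v$ is added to $M[v]$. If $\kappa+1$ entries are then positive, the smallest of them is subtracted from all $\kappa+1$. Every amount taken from $v$ is also taken from $\kappa$ other nodes, so
\begin{equation}\label{eq:mg}
0\le M[v]\le X_v,\qquad X_v-M[v]\le\frac1\kappa\sum_{u\ne v}X_u .
\end{equation}

\section{\alg: Counting Triangles with Cascades}
Given a budget of $k$ words, \alg\ sets $\kappa=\lfloor k/(C_0L^2)\rfloor$ for a large absolute constant $C_0$. We assume $1\le\kappa\le n^2$, since a larger budget holds the whole graph.

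The algorithm first draws sets $V=V_0\supset V_1\supset\dots\supset V_L$, where $V_{j+1}$ is a uniformly random affine hyperplane of $V_j$. In particular $|V_L|=1$. For $j<L$ and $v\in V_j$, let $\sigma_{j,v}=-1$ if $v\in V_{j+1}$, and $\sigma_{j,v}=+1$ otherwise.

\emph{Level} $j$ receives the arcs with tail in $V_j$, together with their arrival times. It inserts each of them into a record list and into two pairs of cascades. All coins and keys are independent of each other and of the sets $V_j$. The level also has a counter $S_j$ and two summaries $M_j,M'_j$.

Consider a triangle $\tau$ with $v_\tau\in V_j$, at the moment when its closing edge arrives. Let $\xi_{\tau,j}$ be the weight of $a^1_\tau$ in the first cascade of the first pair, multiplied by the weight of $a^2_\tau$ in the second cascade of that pair. Define $\xi'_{\tau,j}$ in the same way from the second pair. We use the following terms.
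\begin{itemize}
\item Level $j$ \emph{captures} $\tau$ if, at this moment, its record list has overflowed or the witness of $a^1_\tau$ or of $a^2_\tau$ has tail $v_\tau$.
\item $\tau$ \emph{reaches} level $j$ if $v_\tau\in V_j$ and no level $i<j$ captures it.
\item A triangle that reaches level $j$ \emph{stops} there if level $j$ captures it, and \emph{continues} otherwise.
\end{itemize}
These notions are defined for all triangles, and they do not depend on the cascades. The algorithm evaluates them only when $\xi_{\tau,j}$ or $\xi'_{\tau,j}$ is positive, in which case it holds both arcs.

\begin{algorithm}[ht]
\small
\caption{\alg$(\Sigma,k,\succ)$}
Draw $V_1,\dots,V_L$; start with zero counters and empty structures\;
\For{each edge $e$ of the stream $\Sigma$}{
 \For{$j=0,\dots,L$}{
  \For{each $\tau$ closed by $e$ that has $\xi_{\tau,j}+\xi'_{\tau,j}>0$ and reaches level $j$}{
   \lIf{$\tau$ stops at level $j$}{$S_j\gets S_j+\xi_{\tau,j}$}
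   \lElse{add $\xi_{\tau,j}$ to entry $v_\tau$ of $M_j$, and $\xi'_{\tau,j}$ to entry $v_\tau$ of $M'_j$}
  }
 }
 Insert each arc of $e$ at every level $j$ such that $V_j$ contains its tail\;
}
\end{algorithm}

At any time, the global estimate is
\begin{equation}\label{eq:est}
\hat T=\sum_{j=0}^{L}2^jS_j+\sum_{j=0}^{L-1}2^j\sum_{v\in V_j}\sigma_{j,v}Y_{j,v},
\qquad Y_{j,v}=\min\{M_j[v],M'_j[v]\}.
\end{equation}
The local estimate of a node $u$ is $\hat T_u=\sum_{\tau\ni u}\xi_{\tau,0}$. As in~\cite{tonic}, local estimates use one additional counter for each node with a nonzero estimate.

The design has three parts. First, passing to the next level discards half of the nodes, and the signed sum in~\eqref{eq:est} compensates for the resulting fluctuation. Second, taking the minimum of two estimates makes a poorly sampled node cost little more than an ignored one. This is why $\Delta_V$ need not be known. Third, once the arcs of a node dominate a level, discarding other nodes frees little space for them. The witnesses detect this situation and stop the triangles concerned.

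\subsection{Analysis}
We state the guarantees here and prove them in Appendix~\ref{app}.

\subsubsection{Unbiasedness and Complexity}
\begin{theorem}\label{thm:unbiased}
For every stream and predictor, and at every time, $\E[\hat T]=T$ and $\E[\hat T_u]=T_u$ for all $u\in V$. In every execution, \alg\ uses at most $k$ words apart from the local counters, and spends $\tO(k)$ time and comparisons per edge.
\end{theorem}

\subsubsection{Variance}
\begin{theorem}[Main result]\label{thm:main}
There is $\Lambda=O(\log^6n)$, with $\Lambda\ge1$, such that for every stream and predictor, and at every time,
\[
\Var[\hat T]\le\Lambda\left(\frac Qk+\sum_{v\in V}\min\left\{\frac{x_v\sqrt{A_v}}{k},\frac{A_v}{k^2}\right\}+\frac{\max_vA_v}{k^2}\right).
\]
\end{theorem}

We call a budget \emph{sufficient} if, with that or any larger budget, $|\hat T-T|\le\varepsilon T$ with probability at least $2/3$. The parameters below describe when a budget is sufficient. They are not inputs of the algorithm.

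\begin{corollary}\label{cor:space}
Let $T\ge1$, $T^{-1/2}\le\varepsilon\le1$, and $D_\varepsilon=\min\{\Delta_V,\varepsilon^2T\}$. A budget of
\begin{equation}\label{eq:space}
\tO\left(\frac1{\varepsilon^2}\left(\frac Q{T^2}+\frac{m\sqrt{D_\varepsilon}}T\right)\right)
\end{equation}
is sufficient. In particular, the following budgets are sufficient:
\begin{enumerate}
\item[(a)] $\tO\big(c\,\varepsilon^{-2}\min\{m/\sqrt T,\,m^{3/2}/T\}\big)$ for a $(\rho,c)$-threshold predictor with $\rho=\Theta(\sqrt{\min\{m,T\}})$;
\item[(b)] $\tO\big(c\,\varepsilon^{-2}(1+m\sqrt{D_\varepsilon}/T)\big)$ for a $c$-accurate predictor;
\item[(c)] $\tO\big(\varepsilon^{-2}m(\Delta_E+\sqrt{D_\varepsilon})/T\big)$ for every predictor.
\end{enumerate}
\end{corollary}

By~\eqref{eq:feasible}, the bound in (b) is $\tO(m\sqrt{\Delta_V}/T)$ for constant $c$ and $\varepsilon$. An approximately correct order therefore removes the term $m\Delta_E/T$ from the optimal prediction-free bound.

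\subsubsection{Comparison with \tonic\ and WRS}
The variance analysis in~\cite{tonic} concerns the following simplified estimator. It stores the $w$ most recent edges and the $h$ edges predicted to be heaviest, and keeps every other edge independently with probability $p$. Each triangle found at its closing time is weighted by the inverse of the probability of finding it. Call the result $\hat T_{w,h,p}$. The case $h=0$ is simplified WRS, and $w=0$ is the estimator of~\cite{chen}. At a polylogarithmic cost in memory, we are never less accurate than any of these.

\begin{proposition}\label{prop:dom}
For all $w,h\ge0$, there is a variant of \alg\ with memory $O(k+w+h)$ whose global estimate is unbiased and satisfies the bound of Theorem~\ref{thm:main}. If $p\le1/2$ and $k\ge2\Lambda pm$, its variance is at most $\Var[\hat T_{w,h,p}]$ for every stream and every predictor.
\end{proposition}

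In the other direction, the gap can be exponential.

\begin{proposition}\label{prop:sep}
There are streams on which \tonic, with exact predictions and any division of its budget, needs $k=\Omega(\sqrt m)$ to achieve relative error $1/2$ with probability $2/3$, while $k=\tO(1)$ is sufficient for \alg.
\end{proposition}

\subsection{The Degree-Based Predictor}
The \texttt{MinDegreePredictor} of~\cite{tonic} orders the edges $\{u,v\}$ by $\min\{\deg(u),\deg(v)\}$. It need not be $c$-accurate for any constant $c$. Nevertheless, it replaces $\Delta_E$ by the arboricity $\alpha$ of $G$, even when the degrees are only approximate.

\begin{corollary}\label{cor:deg}
Suppose that edges are ordered by the smaller predicted degree of their endpoints, and that every predicted degree is within a factor $c$ of the true one. In the setting of Corollary~\ref{cor:space}, a budget of $\tO\big(\varepsilon^{-2}m(c^2\alpha+\sqrt{D_\varepsilon})/T\big)$ is sufficient.
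\end{corollary}

\section{Lower Bounds}
The next results apply to all randomized one-pass algorithms with bounded memory, including biased ones and ones that know the parameters. Call a graph \emph{balanced} if either $\Delta_E\le1$ or all values $\Delta(e)$ are within a factor $2$ of each other. On a balanced graph a constant predictor is $2$-accurate. Moreover, for every $\rho\ge1$, one of the two constant labelings is a $(\rho,2)$-threshold predictor. A lower bound for balanced graphs without predictions thus holds in both error models.

\begin{theorem}\label{thm:lb}
There are absolute constants $K,\delta>0$ with the following property. Let $0<\varepsilon\le1$, $1\le D\le\varepsilon^2\min\{m,T\}$, and $T\le m\sqrt D$. Consider the balanced graphs with at most $Km$ edges, between $T/K$ and $KT$ triangles, and at most $KD$ triangles per node. An algorithm that has relative error at most $\delta\varepsilon$ with probability $2/3$ on all streams of such graphs uses $\Omega\big(m\sqrt D/(\varepsilon^2T)\big)$ bits.
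\end{theorem}

Take $\varepsilon=1$ and recall~\eqref{eq:feasible}. For $c=2$ and small constant error, parts (a) and (b) of Corollary~\ref{cor:space} are then optimal up to polylogarithmic factors, over the whole range of their parameters. Taking $D=D_\varepsilon$ shows that (b) also has the optimal dependence on $\varepsilon$ when $T\le m$. Finally, the linear dependence on $Q/T^2$ in~\eqref{eq:space} is necessary.

\begin{proposition}\label{prop:Q}
For all integers $N,T\ge1$, there is a family of streams with a common predictor, $O(N+T)$ edges, $T$ or $2T$ triangles, and $Q=O(NT^2)$, on which relative error $1/4$ with probability $2/3$ requires $\Omega(N)$ bits.
\end{proposition}

\section{Conclusion}
We gave an unbiased, fixed-memory triangle estimator that is near-optimal both with accurate predictions and with useless ones. Three questions remain open: the optimal dependence on $\varepsilon$ when $T\gg m$, an analogue of Theorem~\ref{thm:main} for the fully dynamic streams that \tonic\ also handles, and whether the logarithmic factors can be reduced enough for practical use.

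\appendix
\section{Proofs}\label{app}

\subsection{Moments of the Sampling Schemes}

\begin{lemma}\label{lem:cascade}
Feed a fixed stream to a cascade. Let $\omega_s(a)$ be the weight of item $a$ after $s$ insertions, with $\omega_s(a)=1$ if $a$ has not yet arrived. Let $R_s(a)$ count the items $b\succeq a$ among the first $s$. For $s\le s'$ and $a\ne b$,
\[
\E[\omega_s(a)]=1,\qquad \E[\omega_s(a)\omega_{s'}(b)]\le1,\qquad \E[\omega_s(a)\omega_{s'}(a)]\le1+R_s(a)/\kappa .
\]
\end{lemma}
\begin{proof}
Buffer sizes, and hence the times of the coin flips, are deterministic. A flip replaces two equal weights $(\omega,\omega)$ by $(2\omega,0)$ or $(0,2\omega)$, so each weight is a martingale. This gives the first claim and reduces the other two to the case $s'=s$. The product $\omega(a)\omega(b)$ drops to $0$ if a flip involves both items, and otherwise keeps its conditional mean. This gives the second claim.

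When $a$ is promoted from a buffer, that buffer holds $\kappa$ items above $a$. It does so at all later times, because its top $\kappa$ items survive each removal. Hence, if $a\in B_i$, the stored items above $a$ have total weight at least $\kappa(1+\dots+2^{i-1})=\kappa(\omega_s(a)-1)$. Therefore
\[
\kappa\,\omega_s(a)\big(\omega_s(a)-1\big)\le\sum_{b\succ a,\ b\text{ has arrived}}\omega_s(a)\,\omega_s(b),
\]
and this also holds when $\omega_s(a)\in\{0,1\}$. Take expectations and apply the first two claims.
\end{proof}

For $i\in\{1,2\}$, let $R^i_{\tau,j}$ count the arcs $a\succeq a^i_\tau$ that have their tail in $V_j$ and arrive before $\tau$ closes. Note that $R^i_{\tau,j}\le2r(e^i_\tau)$.

\begin{lemma}\label{lem:pair}
Fix $V_j$ and a set $\mathcal T$ of triangles with centers in $V_j$. Over the coins of level $j$, the sum $\sum_{\tau\in\mathcal T}\xi_{\tau,j}$ has mean $|\mathcal T|$ and variance at most
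\[
\sum_{\tau\in\mathcal T}\left(\frac{x(e^1_\tau)R^1_{\tau,j}+x(e^2_\tau)R^2_{\tau,j}}\kappa+\frac{R^1_{\tau,j}R^2_{\tau,j}}{\kappa^2}\right).
\]
\end{lemma}
\begin{proof}
The two cascades of a pair are independent, and $R_s(a)$ is nondecreasing in $s$. Lemma~\ref{lem:cascade} thus gives $\E[\xi_{\tau,j}]=1$ and
\[
\E[\xi_{\tau,j}\xi_{\pi,j}]\le\prod_{i=1}^2\Big(1+\mathbf 1[a^i_\tau=a^i_\pi]\,R^i_{\tau,j}/\kappa\Big)
\qquad(\tau,\pi\in\mathcal T).
\]
For fixed $\tau$, the $i$-th indicator equals $1$ for at most $x(e^i_\tau)$ triangles $\pi$. Both indicators equal $1$ only for $\pi=\tau$. Summing the covariances proves the bound.
\end{proof}

\begin{lemma}\label{lem:sign}
For distinct nodes $u,v$, we have $\Prob[u,v\in V_j]\le4^{-j}$. For $j<L$, conditionally on $V_0,\dots,V_j$, the following hold for distinct $u,v\in V_j$ and every fixed real vector $z$:
\[
\E[\sigma_{j,v}]=0,\qquad\Prob[u,v\in V_{j+1}]\le\tfrac14,\qquad
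\E\Big[\Big(\sum_{v\in V_j}\sigma_{j,v}z_v\Big)^2\Big]\le2\sum_{v\in V_j}z_v^2 .
\]
\end{lemma}
\begin{proof}
Let $q=|V_j|\ge2$. The complement of a hyperplane is a hyperplane, so the signs have mean zero. They sum to zero, and affine bijections act transitively on ordered pairs of distinct points. Hence $\E[\sigma_{j,u}\sigma_{j,v}]=-1/(q-1)$. It follows that $\Prob[u,v\in V_{j+1}]=\frac14(1-\frac1{q-1})$, and that the second moment equals $\frac q{q-1}\sum z_v^2-\frac1{q-1}(\sum z_v)^2$. The unconditional claim follows by induction on $j$.
\end{proof}

\subsection{Unbiasedness and Complexity of \alg}
Let $\mathcal A_j$ be the set of triangles that reach level $j$. Let $s_j$ be the number that stop there, and $y_{j,v}\le x_v$ the number with center $v$ that continue. Let $\mathcal G_j$ be the $\sigma$-field generated by $V_0,\dots,V_j$ and by the keys and coins of the levels $i<j$. Then $\mathcal G_j$ determines $\mathcal A_j$. Together with the keys of level $j$, it determines which triangles stop there.

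\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
For $j<L$ we have $|\mathcal A_{j+1}|=\sum_{v\in V_{j+1}}y_{j,v}$, and therefore
\[
|\mathcal A_j|=s_j+\sum_{v\in V_j}\sigma_{j,v}y_{j,v}+2|\mathcal A_{j+1}| .
\]
All arcs at level $L$ have the same tail, so $|\mathcal A_L|=s_L$. Since $|\mathcal A_0|=T$, comparison with~\eqref{eq:est} gives
\begin{equation}\label{eq:Z}
\hat T-T=\sum_{j=0}^L2^jZ_j,\qquad Z_j=(S_j-s_j)+\sum_{v\in V_j}\sigma_{j,v}(Y_{j,v}-y_{j,v}),
\end{equation}
where the last sum is omitted for $j=L$.

Given $\mathcal G_j$ and the keys of level $j$, the first term of $Z_j$ has mean zero by Lemma~\ref{lem:pair}. Given also the coins of level $j$, the second term has mean zero by Lemma~\ref{lem:sign}. Thus $\E[Z_j\mid\mathcal G_j]=0$, and $\E[\hat T]=T$. The local claim is Lemma~\ref{lem:pair} with $j=0$.

The total weight stored in a cascade equals the number of arcs inserted, which is less than $n^2$. A cascade therefore has at most $2L$ nonempty buffers and occupies $O(\kappa L)$ words. A record list takes $O(L)$ words, a summary takes $O(\kappa)$, and each hyperplane is given by one affine equation. All counters are integers below $n^7$. The total is $O(\kappa L^2)$, which is at most $k$ when $C_0$ is large.

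For each arriving edge, the $O(k)$ candidate triangles can be found by sorting the stored arcs. Each candidate needs $O(L)$ witness queries and $O(1)$ summary updates. A summary is kept in a balanced search structure with a common offset, so that each update and each removal of an entry takes $O(\log n)$ time. There are $O(k)$ of these per edge, and the time bound follows.
\end{proof}

\subsection{Variance of \alg}
We first analyze an \emph{ideal} version, in which keys are uniform in $[0,1]$ and record lists never overflow. The proof of unbiasedness applies to this version too. We return to the actual algorithm in the last step.

Write $H=\sum_{i=1}^m1/i=O(L)$ and $\gamma_v=\sum_{e\ni v}1/r(e)$, so that $\sum_v\gamma_v=2H$. If $v_\tau\in V_j$, split
\[
R^i_{\tau,j}=d^i_\tau+F^i_{\tau,j},
\]
where $d^i_\tau\ge1$ counts the arcs with tail $v_\tau$ and $F^i_{\tau,j}$ counts the others. The number $d^i_\tau$ is deterministic and does not depend on $j$. Given $\mathcal G_j$, the witness of $a^i_\tau$ is uniform among these $R^i_{\tau,j}$ arcs, so it has tail $v_\tau$ with probability $d^i_\tau/R^i_{\tau,j}$.

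Every counted arc belongs to an edge of rank at most $r(e^i_\tau)$. Hence
\begin{equation}\label{eq:dF}
d^i_\tau\le r(e^i_\tau)\,\gamma_{v_\tau},\qquad
F^i_{\tau,j}\le r(e^i_\tau)\min\{\Gamma_{j,v_\tau},2\},\qquad\text{where }\Gamma_{j,v}=\sum_{u\in V_j\setminus\{v\}}\gamma_u .
\end{equation}
Define
\[
\lambda_{\tau,j}=\frac{x(e^1_\tau)R^1_{\tau,j}+x(e^2_\tau)R^2_{\tau,j}}\kappa+\frac{d^1_\tau R^2_{\tau,j}+d^2_\tau R^1_{\tau,j}}{\kappa^2}.
\]
Since $R^1R^2\le d^1R^2+d^2R^1+F^1F^2$, the variance in Lemma~\ref{lem:pair} is at most
\begin{equation}\label{eq:split}
\sum_{\tau\in\mathcal T}\big(\lambda_{\tau,j}+F^1_{\tau,j}F^2_{\tau,j}/\kappa^2\big).
\end{equation}

The squared error of level $j$ is multiplied by $4^j$ in the final estimate. The next lemma shows that the stopping rule pays for this factor.

\begin{lemma}\label{lem:stop}
For every $j$,
\[
4^j\,\E\Big[\sum_{\tau\in\mathcal A_j}\lambda_{\tau,j}\Big]\le\Phi:=\frac{2Q}\kappa+\frac{8H\max_vA_v}{\kappa^2}.
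\]
\end{lemma}
\begin{proof}
Fix $\tau$, $i$, and $j<L$. Condition on $\mathcal G_j$ with $\tau\in\mathcal A_j$, and write $R=R^i_{\tau,j}$ and $d=d^i_\tau$. The triangle continues with probability at most $1-d/R$. This event is conditionally independent of $V_{j+1}$, and Lemma~\ref{lem:sign} gives
\[
\E\big[\mathbf 1[v_\tau\in V_{j+1}]\,R^i_{\tau,j+1}\mid\mathcal G_j\big]\le\frac d2+\frac{R-d}4=\frac{R+d}4 .
\]
Consequently
\[
\E\big[\mathbf 1[\tau\in\mathcal A_{j+1}]\,R^i_{\tau,j+1}\mid\mathcal G_j\big]\le\Big(1-\frac dR\Big)\frac{R+d}4\le\frac R4 .
\]
By induction, $4^j\,\E[\mathbf 1[\tau\in\mathcal A_j]R^i_{\tau,j}]\le2r(e^i_\tau)$ for all $j$.

Substitute this into the definition of $\lambda_{\tau,j}$. The first fraction contributes at most $\frac2\kappa\sum_\tau\sum_ix(e^i_\tau)r(e^i_\tau)=2Q/\kappa$. By~\eqref{eq:dF}, the second contributes at most $\frac4{\kappa^2}\sum_v\gamma_vA_v\le8H\max_vA_v/\kappa^2$.
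\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\psi_v=\min\{x_v\sqrt{A_v}/\kappa,\ A_v/\kappa^2\}$ and $\Psi=\sum_v\psi_v$. The variables $Z_j$ in~\eqref{eq:Z} are martingale differences. The two terms of $Z_j$ are uncorrelated, because the second has mean zero given $\mathcal G_j$ and all keys and coins of level $j$. By Lemma~\ref{lem:sign},
\begin{equation}\label{eq:dec}
\Var[\hat T]\le\sum_{j=0}^L4^j\,\E\Big[(S_j-s_j)^2+2\sum_{v\in V_j}(Y_{j,v}-y_{j,v})^2\Big].
\end{equation}
We fix $j$ and omit it from subscripts where this is unambiguous.

\emph{Step 1: triangles that stop.} Given $\mathcal G_j$, a triangle $\tau\in\mathcal A_j$ stops with probability at most $d^1_\tau/R^1_\tau+d^2_\tau/R^2_\tau$. This probability times $F^1_\tau F^2_\tau/\kappa^2$ is at most $\lambda_\tau$. Apply~\eqref{eq:split} to the triangles that stop, average over the keys, and use Lemma~\ref{lem:stop}:
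\begin{equation}\label{eq:s1}
4^j\,\E[(S_j-s_j)^2]\le2\Phi .
\end{equation}

\emph{Step 2: triangles that continue.} Let $X_v$ and $X'_v$ be the sums of $\xi_\tau$ and of $\xi'_\tau$ over the continuing triangles with center $v$. Let $U_v=\min\{X_v,X'_v\}$. Write $\E_*$ and $\Var_*$ for moments given $\mathcal G_j$ and the keys of level $j$. Under this conditioning, $X$ and $X'$ are independent, identically distributed, nonnegative vectors with mean $y$. We have the two pointwise bounds
\[
(U_v-y_v)^2\le(X_v-y_v)^2+(X'_v-y_v)^2,\qquad(U_v-y_v)^2\le X_vX'_v+y_v^2 .
\]
Therefore $\E_*[(U_v-y_v)^2]\le2\min\{\Var_*[X_v],\,x_v^2\}$. By~\eqref{eq:split} and~\eqref{eq:dF},
\[
\Var_*[X_v]\le\sum_{\tau\in\mathcal A_j:\,v_\tau=v}\lambda_\tau+\frac{A_v}{\kappa^2}\min\{\Gamma_v^2,\,2\Gamma_v\}.
\]
The minimum of $x_v^2$ and $A_v\Gamma_v^2/\kappa^2$ is at most their geometric mean, which is $\Gamma_vx_v\sqrt{A_v}/\kappa$. It follows that
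\[
\E_*[(U_v-y_v)^2]\le2\sum_{\tau\in\mathcal A_j:\,v_\tau=v}\lambda_\tau+4\,\Gamma_v\psi_v .
\]
Lemma~\ref{lem:sign} gives $4^j\,\E[\mathbf 1[v\in V_j]\Gamma_v]\le\sum_u\gamma_u=2H$. Summing over $v$ and using Lemma~\ref{lem:stop},
\begin{equation}\label{eq:s2}
4^j\,\E\Big[\sum_{v\in V_j}(U_v-y_v)^2\Big]\le2\Phi+8H\Psi .
\end{equation}

\emph{Step 3: the summaries.} We have $0\le Y_v\le U_v$. Suppose that $Y_v=M[v]$. Then $U_v-Y_v$ is at most $X'_v$, and it is also at most $X_v-M[v]$. By~\eqref{eq:mg}, $(U_v-Y_v)^2\le\frac1\kappa X'_v\sum_{u\ne v}X_u$. The case $Y_v=M'[v]$ is symmetric. Adding the two bounds and using the independence of $X$ and $X'$,
\[
\E_*\Big[\sum_{v\in V_j}(U_v-Y_v)^2\Big]\le\frac2\kappa\sum_{u,v\in V_j,\ u\ne v}y_uy_v\le\frac2\kappa\sum_{u,v\in V_j,\ u\ne v}x_ux_v .
\]
Only pairs of distinct nodes occur, so Lemma~\ref{lem:sign} yields
\begin{equation}\label{eq:s3}
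4^j\,\E\Big[\sum_{v\in V_j}(U_v-Y_v)^2\Big]\le2T^2/\kappa .
\end{equation}
Now use $(Y_v-y_v)^2\le2(U_v-y_v)^2+2(U_v-Y_v)^2$, and insert~\eqref{eq:s1}--\eqref{eq:s3} into~\eqref{eq:dec}. The ideal version has variance at most
\begin{equation}\label{eq:ideal}
(L+1)\big(10\Phi+32H\Psi+8T^2/\kappa\big).
\end{equation}

\emph{Step 4: finite keys and overflow.} Couple the two versions by taking the actual keys to be the first $20L$ bits of the ideal keys. Their outputs agree unless two keys at one level share these bits, or an ideal record list exceeds $20L$ entries.

At a given level, the first event has probability at most $n^4n^{-20}$. For the second, the number $W$ of records among $s$ items is a sum of independent indicators with means $1,\frac12,\dots,\frac1s$. Hence $\E[2^W]=s+1\le n^2$. Markov's inequality and a union bound over $s<n^2$ give probability at most $n^4n^{-20}$ again. There are $L+1\le n$ levels, so the outputs differ with probability at most $2n^{-15}$.

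In every execution $\xi_{\tau,j}\le n^4$, so $S_j+\sum_vY_{j,v}\le n^4T$ and $|\hat T-T|\le3n^5T$. The mean squared error of the actual algorithm therefore exceeds~\eqref{eq:ideal} by at most $18T^2n^{-5}\le18T^2/\kappa$. By Theorem~\ref{thm:unbiased}, this mean squared error is its variance.

Finally, the Cauchy--Schwarz inequality gives $4T^2=(\sum_ex(e))^2\le HQ$. Hence
\[
\Var[\hat T]=O(L^2)\Big(\frac Q\kappa+\Psi+\frac{\max_vA_v}{\kappa^2}\Big),
\]
and $\kappa=\Theta(k/L^2)$ completes the proof.
\end{proof}

\subsection{Bounds for Specific Predictors}
\begin{proof}[Proof of Corollary~\ref{cor:space}]
Since $A_v\le m^2x_v$ and $x_v\le\Delta_V$, Theorem~\ref{thm:main} gives
\[
\Var[\hat T]\le\Lambda\left(\frac Qk+\min\left\{\frac{mT\sqrt{\Delta_V}}k,\frac{m^2T}{k^2}\right\}+\frac{m^2\Delta_V}{k^2}\right).
\]
Let $k\ge9\Lambda\varepsilon^{-2}(Q/T^2+m\sqrt{D_\varepsilon}/T)$. Then each of the three terms contributes at most $\varepsilon^2T^2/9$. To check this, use the first entry of the minimum when $D_\varepsilon=\Delta_V$. When $D_\varepsilon=\varepsilon^2T$, use the second entry and $\Delta_V\le T$. Chebyshev's inequality now proves~\eqref{eq:space}. The requirement $\kappa\ge1$ is absorbed by $\tO$, since $Q/T^2\ge4/H$. It remains to bound $Q$.

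(a) Let $\mu=\min\{m,T\}$. We have $\sum_e\Delta(e)^2\le3T^2$, and also
\[
\sum_e\Delta(e)^2\le\sum_{\{u,v\}\in E}\deg(u)\deg(v)\le2m^2 .
\]
So this sum is at most $3\mu^2\le3m\mu$. At most $3cT/\rho$ edges are labeled heavy, and this number bounds their ranks. Treating heavy and light edges separately,
\[
Q\le\frac{3cT}\rho\cdot3m\mu+m\cdot c\rho\cdot2T=O(cTm\sqrt\mu).
\]
Since $D_\varepsilon\le\mu$ by~\eqref{eq:feasible}, the claim follows.

(b) For any edge $f$, sum the accuracy condition over all $e\succeq f$. This gives $r(f)\Delta(f)\le c(3T+m)$. Hence $Q\le2cT(3T+m)$, and the claim follows because $D_\varepsilon\ge1$.

(c) For every predictor, $Q\le m\Delta_E\sum_ex(e)=2m\Delta_ET$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deg}]
Let $\nu(e)$ be the smaller degree of the endpoints of $e$. Chiba and Nishizeki~\cite{cn} proved that $\sum_e\nu(e)\le2\alpha m$. If $e\succeq f$, then $x(f)\le\nu(f)\le c^2\nu(e)$. Summing over $e\succeq f$ gives $r(f)x(f)\le2c^2\alpha m$. Thus $Q\le4c^2\alpha mT$, and~\eqref{eq:space} applies.
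\end{proof}

\subsection{\alg\ vs \tonic\ and WRS}
\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Store also the $w$ most recent edges and the $h$ highest edges seen so far. Call $e^i_\tau$ \emph{exposed} for $\tau$ if it is in neither set when $\tau$ closes. This property is deterministic. We count three classes of triangles separately.
\begin{itemize}
\item Triangles with no exposed edge are counted exactly.
\item A triangle with one exposed edge contributes the weight of that edge in an additional, independent cascade that receives all edges.
\item Triangles with two exposed edges are counted by \alg, which ignores all other triangles.
\end{itemize}
Let $\bar x(e)\le x(e)$ count the triangles for which $e$ is exposed, and let $T_2$ be the size of the third class. By Lemma~\ref{lem:cascade}, the second count is unbiased and has variance at most $\sum_er(e)\bar x(e)^2/\kappa$. The proofs of Theorems~\ref{thm:unbiased} and~\ref{thm:main} apply unchanged to any fixed family of triangles, with $T$, $x(e)$, $x_v$ and $A_v$ restricted to the family. They therefore apply to the third count.

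The three counts are independent. After enlarging the constant in $\Lambda$, their sum satisfies the bound of Theorem~\ref{thm:main}, and its variance is also at most
\begin{equation}\label{eq:variant}
\Lambda\Big(\frac mk\sum_e\bar x(e)^2+\frac{m^2}{k^2}\,T_2\Big).
\end{equation}

In $\hat T_{w,h,p}$, a triangle contributes the product of $1+\eta_e$ over its exposed edges $e$. Here the $\eta_e$ are independent, with mean $0$ and variance $\theta=1/p-1\ge1/(2p)$. Distinct multilinear monomials in the $\eta_e$ are orthogonal, so
\[
\Var[\hat T_{w,h,p}]=\theta\sum_e\bar x(e)^2+\theta^2T_2 .
\]
If that estimator stores only the $h$ highest edges of the final graph, more edges are exposed and its variance can only increase. Since $\Lambda m/k\le\theta$ and $\Lambda\ge1$, its variance is at least~\eqref{eq:variant}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Take $T=m/3$ disjoint triangles. Present all first edges, then all second edges, and then all third edges, each time in the same order. The exact predictor is constant, so Corollary~\ref{cor:space}(b) shows that $\tO(1)$ words suffice for \alg.

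Run \tonic\ with $k\le T/2$. It replaces an edge of its heavy set only by a strictly heavier one, so that set consists of at most $k$ first edges. When a triangle closes, its first two edges have left the waiting room, and the reservoir is a uniform sample of at most $k$ out of at least $T$ edges. The triangle is thus found with probability at most $k/T$ if its first edge is in the heavy set, and at most $(k/T)^2$ otherwise. The output is nonzero with probability at most $2k^2/T$, which must be at least $2/3$.
\end{proof}

\subsection{Lower Bounds}
We use two results on one-way public-coin communication. Let $\mathsf R(f)$ denote the complexity of $f$ with error $1/3$.

\emph{Partial matching}~\cite[Theorem 2 of the arXiv version]{gkkrw}. Let $1\le d\le N/4$. Alice holds $X\in\{0,1\}^N$. Bob holds $d$ disjoint pairs $\{p,q\}\subseteq[N]$ with labels $w_{pq}\in\{0,1\}$. They are promised that $X_p\oplus X_q\oplus w_{pq}$ equals the same bit $z$ for all pairs. Computing $z$ has complexity $\Omega(N/\sqrt d)$.

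\emph{Direct product}~\cite{jain}. There are absolute constants $\beta,C_1>0$ such that the following holds for every relation $f$ with $\mathsf R(f)\ge C_1$ and every $g\ge C_1$. A protocol that solves all of $g$ instances of $f$ with probability at least $2^{-\beta g}$, on every input, sends at least $\beta g\,\mathsf R(f)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\mu=\min\{m,T\}$, fix a large integer constant $C$, and set
\[
b=\lceil T/m\rceil,\quad d=\lceil D/b^2\rceil,\quad N=Cd\lceil m/\mu\rceil,\quad g=\lceil C/\varepsilon^2\rceil,\quad\ell=\lceil\varepsilon^2\mu/D\rceil .
\]
The hypotheses give $b\mu=\Theta(T)$, $b^2d=\Theta(D)$, and $g\ell=\Theta(\mu/D)$. We use the streaming algorithm to solve $g$ instances of partial matching, whose answers form a vector $z\in\{0,1\}^g$.

\emph{The graph.} The gadget for one instance has a hub and nodes $(p,t)$, for $p\in[N]$ and $t\in\{0,1\}$. Alice joins the hub to each $(p,X_p)$. For each of his pairs and both values of $t$, Bob joins $(p,t)$ to $(q,t\oplus w_{pq})$. The gadget has $d$ triangles if the answer is $0$, and none otherwise. Every edge lies in at most one triangle. Take $\ell$ disjoint copies of each of the $g$ gadgets, and complete the graph as follows.
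\begin{itemize}
\item If $T\le m$, then $b=1$, and Bob adds $\lceil T\rceil$ disjoint triangles.
\item If $T>m$, then $N=Cd$. For each edge, its owner adds a new node adjacent to both endpoints. Every node is then replaced by $b$ copies, and every edge by a complete bipartite graph. Each edge now lies in $b$ or $2b$ triangles.
\end{itemize}
In both cases the graph is balanced. It has $O(b^2g\ell N+\mu)=O(m)$ edges and $O(b^2d)=O(D)$ triangles per node.

For $s\in\{0,1\}^g$, Bob may first complement all labels of the instances $i$ with $s_i=1$. The number of triangles is then
\[
T_0+b^3\ell d\,f_z(s),\qquad f_z(s)=|\{i:z_i=s_i\}|.
\]
Here $T_0$ is known to Bob: it is $\lceil T\rceil$ in the first case and $b^3g\ell(N+2d)$ in the second. Both $T_0$ and $b^3\ell dg$ are $\Theta(T)$. All these graphs therefore belong to the class in the theorem, for a suitable constant $K$.

\emph{The protocol.} Alice runs a constant number of independent copies of the algorithm on her edges and sends their states. For each $s$, Bob resumes from these states with the corresponding edges and takes the median of the outputs. For each fixed $s$, with probability at least $0.99$, he obtains $f_z(s)$ within an additive error $\eta=O(\delta\varepsilon g)=O(\delta\sqrt g)$.

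By Markov's inequality, with probability at least $1/2$ his estimates are within $\eta$ of $f_z(s)$ for at least $98\%$ of all $s$. Assume this event. Bob finds a vector $z'$ with the same property. Then $|f_z(s)-f_{z'}(s)|\le2\eta$ for at least $96\%$ of all $s$.

Let $u$ be the Hamming distance between $z$ and $z'$. For uniform $s$, the difference $f_z(s)-f_{z'}(s)$ is a sum of $u$ independent signs. Its second moment is $u$ and its fourth moment is at most $3u^2$. By the Paley--Zygmund inequality, its absolute value is at least $\sqrt u/2$ with probability at least $3/16$, which exceeds $4\%$. Hence $u\le16\eta^2=O(\delta^2g)$.

Choose $\delta$ so small that a Hamming ball of radius $16\eta^2$ has at most $2^{\beta g/2}$ elements. Bob outputs a uniform element of this ball around $z'$. He recovers $z$ with probability at least $\frac12\,2^{-\beta g/2}\ge2^{-\beta g}$, as $C$ is large. Since $g\ge C$ and $N/\sqrt d\ge C$, the direct product theorem applies. The message length, and hence the memory of the algorithm, is
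\[
\Omega\Big(\frac{gN}{\sqrt d}\Big)=\Omega\Big(\frac{m\sqrt d}{\varepsilon^2\mu}\Big)=\Omega\Big(\frac{m\sqrt D}{\varepsilon^2T}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
We adapt the heavy-edge instance of~\cite{bov}. In the indexing problem, Alice holds $X\in\{0,1\}^N$, Bob holds an index $i$, and computing $X_i$ takes $\Omega(N)$ bits of one-way communication~\cite{knr}.

Alice inserts the edge $\{u_p,w_p\}$ whenever $X_p=1$, where the $N$ pairs are disjoint. Bob joins $T$ new nodes to both $u_i$ and $w_i$, and adds $T$ disjoint triangles. The graph has $(1+X_i)T$ triangles, so relative error $1/4$ reveals $X_i$. Let the predictor place the pairs $\{u_p,w_p\}$ first. The edge $\{u_i,w_i\}$, if present, has rank at most $N$. Alice's other edges lie in no triangle, and each of Bob's $5T$ edges lies in at most one. Thus $Q\le NT^2+5T(N+5T)=O(NT^2)$.
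\end{proof}

\end{document}
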